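\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\title{Fair Minimum Labeling without Tree Embeddings:\\
A Short Proof for Two Groups and One Terminal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Fair Minimum Labeling} (FML) problem asks for the fewest timed edge activations that let enough nodes of every group reach a target. For two groups, one terminal and unit activation costs, Oettershagen and Michail obtain an expected $\mathcal{O}(\log n)$-approximation on connected graphs with $n$ nodes and $m$ edges. It takes $\mathcal{O}(nm+n^5)$ time, or less if coverage is relaxed. Their proof combines probabilistic tree embeddings with exact and rounded dynamic programs. We give a short, self-contained proof of all guarantees in their theorem, using a different algorithm. It merges clusters greedily, and its analysis compares one counter first with the output and then with the optimum. The algorithm is deterministic, meets both requirements in full, has ratio at most $12(1+\ln n)$, and needs $\mathcal{O}(nm)$ time and $\mathcal{O}(n^2)$ space. On trees, a classical one-line recurrence gives an optimal solution in $\mathcal{O}(n^3)$ time.
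\end{abstract}

\section{Introduction}\label{sec:intro}

When every use of a network link has a price, the cheapest way to collect data may ignore a remote population altogether. Oettershagen and Michail~\cite{om} proposed \textbf{Fair Minimum Labeling (FML)} to rule this out: edges are activated at chosen times, as rarely as possible, so that a prescribed number of nodes from each group can reach a terminal.

Their main algorithmic result~\cite[Theorem~5.8]{om} concerns one terminal and two groups in a connected graph with $n$ nodes, $m$ edges and unit activation costs. Writing $k^*$ for the optimal cost, it provides two randomized algorithms of expected cost $\mathcal{O}(\log n)\,k^*$.
\begin{itemize}
\item[(A)] The first meets both requirements, is optimal on trees, and uses $\mathcal{O}(nm+n^5)$ time and $\mathcal{O}(n^3)$ space.
\item[(B)] The second, given $\varepsilon\in(0,1]$, may miss the requirements by a factor $\xi=(1+\varepsilon)^D$, where $D\ge0$ is the depth of its merge computation. It uses $\mathcal{O}(nm+n\varepsilon^{-4}\log^4 n)$ time and $\mathcal{O}(n^2+n\varepsilon^{-2}\log^2 n)$ space.
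\end{itemize}
The logarithmic factor comes from the tree-embedding theorem of Fakcharoenphol, Rao and Talwar (FRT)~\cite{frt}. The proof also needs a dynamic program on the sampled tree, a rounded version of it with an induction on the accumulated error, and a projection back to the graph.

We show that one elementary procedure can replace all of these steps. It treats each group separately and works in rounds. In each round, a counter $L$ grows by the number of nodes still missing, and every group node within distance $L$ of the terminal either becomes connected to it or pays one unit. The payments finance paths between clusters of nodes. One count shows that the output costs at most $3L$, and a second shows that $L=\mathcal{O}(\log n)\,k^*$.

\medskip\noindent\textbf{Our contributions, in the setting above, are the following:}
\begin{itemize}
\item We give a deterministic $12(1+\ln n)$-approximation with full coverage in $\mathcal{O}(nm)$ time and $\mathcal{O}(n^2)$ space. Together with a standard recurrence for trees, it yields every guarantee in (A) and (B) (Theorem~\ref{theorem:main}). In particular, the running time of (B) requires no loss of coverage.
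\item The proof relies on no external theorem and uses no randomness, rounding or linear programming. The role of the FRT theorem is taken by the fact that a walk around a tree traverses each edge twice.
\end{itemize}
We establish the guarantees by replacing the algorithm of~\cite{om}, and make no new claim about that algorithm itself. The running-time count and the recurrence for trees are in Appendix~\ref{appendix}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E)$ is a connected, simple, undirected graph with $n\ge2$ nodes and $m$ edges, and $d(u,v)$ is the number of edges on a shortest $u$--$v$ path. We write $H_p=1+\frac12+\dots+\frac1p\le1+\ln p$.

A \emph{temporal labeling} $\lambda$ gives each edge $e$ a finite set $\lambda(e)$ of positive integer timestamps. Its \emph{cost} is $|\lambda|=\sum_e|\lambda(e)|$. A node $v$ \emph{reaches} $t$ if one can choose a timestamp on each edge of some $v$--$t$ path so that the chosen timestamps strictly increase. Every node reaches itself.

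\begin{observation}\label{obs:tour}
If a tree in $G$ with $k$ edges contains $p\ge2$ nodes at pairwise distance at least $j$, then $pj\le2k$.
\end{observation}
\begin{proof}
A depth-first traversal of the tree is a closed walk of length $2k$. The first visits to the $p$ nodes cut it cyclically into $p$ pieces, each of length at least $j$.
\end{proof}

\section{Related Work}\label{sec:related}

\textbf{Temporal Labeling and Covering Steiner Trees.}
Minimizing timestamps under reachability constraints is studied in~\cite{mertzios,klobas}. FML adds group requirements, and for one terminal it is equivalent~\cite{om} to the rooted Covering Steiner problem~\cite{konjevod}. Solving each group separately and taking the union, as we do, is an argument of Gupta and Srinivasan~\cite{gupta}. In~\cite[Theorem~4.6]{om} it is combined with Garg's algorithm~\cite{garg05} to obtain a polynomial-time $4$-approximation for two groups. Belgi and Nutov~\cite{belgi} recently obtained ratio $\mathcal{O}(\log^2 g)$ for $g\ge2$ groups through submodular orienteering.

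\medskip\noindent\textbf{Trees Meeting a Single Quota.}
The one-group problem is rooted $k$-Steiner tree, a form of $k$-MST. Awerbuch et al.~\cite{aabv} gave an $\mathcal{O}(\log^2k)$-approximation for $k$-MST that merges clusters until one is large enough. Rajagopalan and Vazirani improved the ratio to $\mathcal{O}(\log k)$; we know their result only through later accounts~\cite{crw,gholami}. Constant ratios~\cite{brv,garg96,crw,garg05}, most recently $1.94281$~\cite{gholami}, build on the growth procedure of Goemans and Williamson~\cite{gw}. These ratios are better than ours, but take more to prove. The streamlined account of Chudak et al.~\cite{crw}, for example, uses the primal--dual guarantee of~\cite{gw}, a search for a Lagrange multiplier, and a step that combines two trees.

\medskip\noindent\textbf{Origins of the Techniques.}
Letting the members of a cluster pay jointly for its growth comes from~\cite{gw}. Raising payments uniformly until enough clients are served is familiar from partial covering~\cite{charikar}, and restricting attention to nodes near the root is standard for $k$-MST~\cite{garg96,crw}. Charging to well-separated nodes, and the resulting logarithm, come from online Steiner tree algorithms~\cite{imase,alon}. Closest to our merging rule are the algorithms that work with one distance scale per level~\cite{berman,umboh,qian}. The recurrence for trees is the depth-first method for tree knapsack~\cite{johnson,cho} with two counts. What we add is the combination of unit payments with a counter that accumulates the deficit. The counter makes it unnecessary to guess the optimum, search for a multiplier, or prune and combine trees.

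\section{The fair minimum labeling problem}\label{sec:fml}

\begin{definition}[FML with one terminal and two groups~\cite{om}]\label{def:fml}
Given $G$, a terminal $t\in V$, groups $B,R\subseteq V$, and integers $0\le q_B\le|B|$ and $0\le q_R\le|R|$, find a temporal labeling of minimum cost under which at least $q_B$ nodes of $B$ and at least $q_R$ nodes of $R$ reach $t$. We denote the minimum cost by $k^*$.
\end{definition}

This includes the setting of (A) and (B), where the groups are disjoint, $q_B=\lceil\alpha|B|\rceil$ and $q_R=\lceil\alpha|R|\rceil$ for some $\alpha\in[0,1]$. We assume $t\notin B\cup R$: otherwise, remove $t$ from each group containing it and lower that group's requirement by one if it is positive.

Call a subgraph \emph{feasible} if it is connected and contains $t$, at least $q_B$ nodes of $B$ and at least $q_R$ nodes of $R$. The following reduction is~\cite[Lemma~4.3]{om}; we include its proof.

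\begin{lemma}\label{lemma:static}
Some feasible tree has at most $k^*$ edges. Conversely, a feasible subgraph with $k$ edges yields, in linear time, a labeling of cost at most $k$ that meets both requirements.
\end{lemma}
\begin{proof}
Consider the edges that carry a timestamp in an optimal labeling. Their component containing $t$ includes every node that reaches $t$, so a spanning tree of this component is feasible. Conversely, root a spanning tree of a feasible subgraph at $t$, and give the edge from $v$ to its parent the timestamp $n-\mathrm{depth}(v)$. Timestamps then increase strictly towards $t$.
\end{proof}

\section{Approximation Algorithms}\label{sec:approximation}

The main task is to handle a single group. Fix $X\subseteq V\setminus\{t\}$ and an integer $1\le q\le|X|$. We seek a small connected subgraph that contains $t$ and at least $q$ nodes of $X$.

\subsection{A greedy algorithm for one group}\label{sec:algorithm}

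Algorithm~\ref{alg:grow} maintains a counter $L$ and the following objects.
\begin{itemize}
\item Disjoint subsets of $X\cup\{t\}$, called \emph{clusters}. The cluster of $t$ is always denoted by $K$, and the current \emph{deficit} is $\delta=q-|K\cap X|$. Two clusters are merged by buying a path between them; the inner nodes of the path do not thereby join the cluster. The \emph{paths of a cluster} are those bought in the merges that formed it.
\item Sets $N_1,\dots,N_n$, called \emph{nets}. Each $N_j$ contains $t$, and its nodes are at pairwise distance at least $j$. The \emph{level} $\ell(C)$ of a cluster $C$ is the largest $j$ with $C\cap N_j\ne\emptyset$, or $0$ if there is none.
\end{itemize}

\begin{algorithm}[htb]
\caption{Connecting $q$ Nodes of $X$ to the Terminal}\label{alg:grow}
$K\gets\{t\}$; \quad $N_j\gets\{t\}$ for $j=1,\dots,n$; \quad $L\gets0$\;
\For{round $1,2,\dots$}{
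  $L\gets L+\delta$\;
  \ForEach{$v\in X$ with $d(v,t)\le L$}{
    \lIf{$v$ is in no cluster}{\textbf{create} the cluster $\{v\}$}
    \While{$v\notin K$}{
      $C\gets$ the cluster of $v$; \quad $j\gets\ell(C)+1$\;
      \eIf{some $u\in N_j$ has $d(u,v)<j$}{
        buy a shortest $u$--$v$ path and \textbf{merge} $C$ with the cluster of $u$\;
      }{
        \textbf{insert} $v$ into $N_j$ and leave the while loop\;
      }
    }
  }
}
\BlankLine
\textbf{Stopping rule}, checked after every creation and every merge: if some cluster $C\ne K$ has $|C|\ge\delta$, return the union of the paths of $K$, the paths of $C$, and a shortest path from a node of $C$ to $t$.\;
\end{algorithm}

The test before an insertion keeps the nodes of $N_j$ at distance at least $j$. In particular $N_n=\{t\}$ throughout, so the index $j$ never exceeds $n$. By the choice of $j$, the cluster $C$ does not meet $N_j$. Hence a merge joins $C$ to a different cluster of higher level, and an insertion puts $v$ into a net that did not yet contain it.

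Just before any creation or merge, every cluster other than $K$ has fewer than $\delta$ nodes, because the algorithm has not stopped. Merging such a cluster with $K$ leaves a positive deficit. Thus $\delta$ never increases, and $1\le\delta\le q$ throughout.

\begin{lemma}\label{lemma:time}
Algorithm~\ref{alg:grow} returns a connected subgraph containing $t$ and at least $q$ nodes of $X$. It uses $\mathcal{O}(nm)$ time and $\mathcal{O}(n^2)$ space.
\end{lemma}

The proof is a direct count, given in Appendix~\ref{appendix}.

\subsection{Two bounds on the counter}\label{sec:counter}

Think of each insertion as a payment of one unit by the inserted node. For $U\subseteq V$, let
\[
y(U)=\sum_{j=1}^{n}|N_j\cap U\cap X|
\]
be the total paid so far by the nodes of $U$.

\begin{lemma}\label{lemma:upper}
The output has at most $3L$ edges, where $L$ is the final value of the counter.
\end{lemma}
\begin{proof}
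Let $w(C)$ be the total length of the paths of a cluster $C$. At all times,
\begin{equation}\label{eq:invariant}
w(K)\le y(K)\qquad\text{and}\qquad w(C)+\ell(C)\le y(C)\quad\text{for every cluster }C\ne K.
\end{equation}
Indeed, all terms start at zero, and an insertion adds one to both $\ell(C)$ and $y(C)$. When $C$ is merged into a cluster $C'$ of higher level, the new path has length at most $\ell(C)$. So the level of $C'$ is unchanged, $y(C')$ grows by $y(C)$, and $w(C')$ grows by at most $w(C)+\ell(C)\le y(C)$.

Let $K$ and $C$ be the two clusters returned, and put $W=(K\cup C)\cap X$. Every node in a cluster is within distance $L$ of $t$, so by~\eqref{eq:invariant} the output has at most $y(W)+L$ edges. It remains to show $y(W)\le2L$.

Let $\delta^*\ge1$ be the deficit just before the last creation or merge. The set $W$ consists of the $q-\delta^*$ nodes of $X$ that were then in $K$, together with either a new singleton or two clusters that then had fewer than $\delta^*$ nodes each. Hence $|W|\le q+\delta^*$.

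Now consider any round, and let $\delta\ge\delta^*$ be the deficit at its start. The $q-\delta$ nodes of $W$ already in $K$ pay nothing in this round, and the others pay at most once. Thus $y(W)$ grows by at most $\delta^*+\delta\le2\delta$, while the counter grows by $\delta$. Summing over the rounds gives $y(W)\le2L$.
\end{proof}

\begin{lemma}\label{lemma:lower}
If some tree in $G$ with $k$ edges contains $t$ and at least $q$ nodes of $X$, then the final value of the counter satisfies $L\le2H_{q+1}\,k$.
\end{lemma}
\begin{proof}
Let $S$ consist of exactly $q$ nodes of $X$ in the tree. Then $q\le k$, and every node of $S$ is within distance $k$ of $t$. If $N_j$ contains at least $p\ge1$ nodes of $S$, then Observation~\ref{obs:tour}, applied to $p$ of them and $t$, gives $j\le2k/(p+1)$. Therefore
\begin{equation}\label{eq:harmonic}
y(S)=\sum_{p=1}^{q}\bigl|\{j:|N_j\cap S|\ge p\}\bigr|
\le\sum_{p=1}^{q}\frac{2k}{p+1}=2k\,(H_{q+1}-1).
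\end{equation}

If the counter never reaches $k$, we are done. Otherwise, its first value that is at least $k$ is less than $k+q\le2k$. Consider any later increase, say by $\delta$. At that moment $K$ contains only $q-\delta$ nodes of $X$, so at least $\delta$ nodes of $S$ lie outside $K$. Each of them was processed in the round just completed, since the counter was already at least $k$. As it did not join $K$, it left the while loop by an insertion. Thus $y(S)$ grew by at least $\delta$ in that round. Summing over these increases and using~\eqref{eq:harmonic},
\[
L\le2k+y(S)\le2H_{q+1}\,k.\qedhere
\]
\end{proof}

\subsection{The approximation guarantee}\label{sec:guarantee}

Guarantee (A) also asks for optimality on trees. This part is independent of Algorithm~\ref{alg:grow} and follows from the recurrence in Appendix~\ref{appendix}.

\begin{lemma}\label{lemma:tree}
If $G$ is a tree, a feasible subtree with the fewest edges can be found in $\mathcal{O}(n^3)$ time and space.
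\end{lemma}

\begin{theorem}\label{theorem:main}
FML with one terminal, two groups and unit activation costs has deterministic algorithms with the following guarantees.
\begin{itemize}
\item[(i)] On every connected graph, a labeling $\lambda$ that meets both requirements and satisfies $|\lambda|\le12H_n\,k^*$ can be computed in $\mathcal{O}(nm)$ time and $\mathcal{O}(n^2)$ space.
\item[(ii)] On a tree, an optimal labeling can be computed in $\mathcal{O}(n^3)$ time and space.
\end{itemize}
In particular, all guarantees in \textup{(A)} and \textup{(B)} are attained.
\end{theorem}
\begin{proof}
For (i), run Algorithm~\ref{alg:grow} on $(B,q_B)$ and on $(R,q_R)$; for a group with requirement zero, take the single node $t$ instead. By Lemma~\ref{lemma:time} both outputs are connected and contain $t$, and their union is feasible. Lemma~\ref{lemma:static} provides a tree with at most $k^*$ edges to which Lemma~\ref{lemma:lower} applies in both runs. Since $q+1\le n$, Lemma~\ref{lemma:upper} bounds each output by $6H_n\,k^*$ edges. Labeling the union by Lemma~\ref{lemma:static} proves (i). Part (ii) follows from Lemmas~\ref{lemma:tree} and~\ref{lemma:static}.

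For (A), use (ii) if $G$ is a tree and (i) otherwise. For (B), use (i): it stays within the stated time and space for every $\varepsilon$, and full coverage satisfies the requirements relaxed by any $\xi\ge1$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

For one terminal and two groups, the logarithmic approximation of FML follows from two counting arguments about a greedy procedure. The procedure is deterministic and achieves full coverage within the time previously allowed for relaxed coverage.

Like Theorem~5.8 of~\cite{om}, our result is stated for unit activation costs. The embedding approach also extends to non-uniform costs, whereas we use unit lengths both in the inequality $q\le k$ and in the running-time bound. An equally short treatment of non-uniform costs and an experimental comparison are natural next steps.

\appendix
\section{Omitted Proofs}\label{appendix}

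\begin{proof}[Proof of Lemma~\ref{lemma:time}]
\emph{Termination and coverage.} There are fewer than $n$ creations and hence fewer than $n$ merges, so every round is finite. Since $\delta\ge1$, all of $X$ is within distance $L$ of $t$ from round $n$ on, and some node of $X$ always remains outside $K$. If $2n$ rounds were completed, a node still outside $K$ would have been inserted into $n$ different nets. This contradicts $N_n=\{t\}$. When the algorithm stops, $K\cup C$ contains $q-\delta+|C|\ge q$ nodes of $X$. The paths of each cluster connect its nodes, and the last path joins $C$ to $t$.

\emph{Time and space.} Breadth-first search from every node gives all distances and shortest-path trees in $\mathcal{O}(nm)$ time and $\mathcal{O}(n^2)$ space. Store each net as a list, the cluster of each node, and the size, level and list of paths of each cluster. Going through $X$ in at most $2n$ rounds takes $\mathcal{O}(n^2)$ time. Each of the fewer than $2n$ creations and merges takes $\mathcal{O}(n)$ time, including the search for $u$ and the stopping rule.

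It remains to count the scans of a net that end in an insertion. We always have $|N_j|\le2n/j$. This is clear if $|N_j|=1$, and otherwise follows from Observation~\ref{obs:tour} for a spanning tree of $G$. So $N_j$ receives at most $2n/j$ insertions, each after a scan of at most $2n/j$ nodes, for a total of
\[
\sum_{j=1}^{n}(2n/j)^2=\mathcal{O}(n^2).
\]
All work after the breadth-first searches thus takes $\mathcal{O}(n^2)$ time and space. Finally, $n^2=\mathcal{O}(nm)$ because $G$ is connected.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:tree}]
Root $G$ at $t$ and list its nodes in preorder as $v_1=t,v_2,\dots,v_n$. The subtree of $v_i$ is then an interval $v_i,\dots,v_{s(i)-1}$. Call a set $U\subseteq\{v_i,\dots,v_n\}$ \emph{$i$-closed} if the parent of each of its nodes lies in $U$ or precedes $v_i$. The subtrees containing $t$ are exactly those with node set $U\cup\{t\}$ for a $2$-closed $U$, and such a subtree has $|U|$ edges.

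For $2\le i\le n+1$, $0\le b\le q_B$ and $0\le r\le q_R$, let $F(i,b,r)$ be the least size of an $i$-closed set with at least $b$ nodes of $B$ and at least $r$ nodes of $R$, or $\infty$ if there is none. Thus $F(n+1,b,r)$ is $0$ for $b=r=0$ and $\infty$ otherwise.

Let $i\le n$. An $i$-closed set that omits $v_i$ omits its whole subtree, and no node after this subtree has its parent inside it. So the $i$-closed sets omitting $v_i$ are exactly the $s(i)$-closed sets. Those containing $v_i$ are exactly the $(i+1)$-closed sets with $v_i$ added. Hence
\[
F(i,b,r)=\min\Bigl\{F\bigl(s(i),b,r\bigr),\ 1+F\bigl(i+1,\,(b-[v_i\in B])^+,\,(r-[v_i\in R])^+\bigr)\Bigr\},
\]
where $x^+=\max\{x,0\}$ and $[\cdot]$ is the indicator of a condition. The $\mathcal{O}(n^3)$ entries take constant time each, in order of decreasing $i$. Tracing the choices from $F(2,q_B,q_R)$ gives an optimal subtree.
\end{proof}

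\end{document}
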